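\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Scheduling from Wasted Slots:\\ Stable Throughput, Delay and Memory Tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized cooperative access policies need no queue lengths, but they must be tuned to the arrival rates, and they waste a slot whenever the chosen queue is empty. We show that these wasted slots are the only feedback a scheduler needs. We consider slotted networks with finitely many actions, known service statistics, and unknown i.i.d.\ arrivals with bounded second moments. Relaying, interference and i.i.d.\ fading are allowed; each queue sends at most one packet per slot, and an empty queue may forward dummy packets. In every such network, a scheduler with fair coins and $\log_2\log(1/\epsilon)+O(1)$ bits of memory, observing only wasted slots, stabilizes all arrival rates with slack $\epsilon$, with mean backlog polynomial in $1/\epsilon$. This memory is optimal up to the additive constant on any two-user fading channel with at least four distinct ratios of success probabilities, provided the scheduler's nonzero transition probabilities are bounded below. On such a channel, even observing every arrival and departure saves at most a factor of three asymptotically, and no finite-state scheduler is throughput optimal. Finally, with unbounded memory, wasted slots alone give throughput optimality and average backlog $O(1/\epsilon)$ in every network of the model, without knowledge of $\epsilon$.
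\end{abstract}

\section{Introduction}
In a cooperative cognitive radio network, a secondary user (SU) relays packets of a primary user (PU). It must therefore divide the PU's idle slots between relayed traffic and its own. Rong and Ephremides \cite{Rong} give priority to the relayed traffic. Ashour, El-Sherif, ElBatt and Mohamed \cite{Ashour} let a biased coin decide. They show that a suitable bias stabilizes any point of the stable throughput region, but the interval of suitable biases depends on the arrival rates and shrinks to a point at the boundary. They also note a drawback of the coin: it sometimes selects an empty queue and wastes the slot.

The same alternative appears in general networks. A randomized policy ignores the queue lengths but needs the rates. MaxWeight \cite{TE} ignores the rates but needs the queue lengths. At distance $\epsilon$ from the boundary, both work with numbers of order $\log(1/\epsilon)$ bits. Several authors have tried to manage with less. Channel feedback alone gives full throughput on a single collision channel \cite{Ouyang}, whereas holding the medium until the queue empties can be unstable under general interference \cite{Ghaderi}. Xu and Zhong \cite{Xu} study memory on the two sides of a noisy reporting channel whose encoder reads the queue lengths. Gamarnik, Tsitsiklis and Zubeldia \cite{Gamarnik} study the memory needed for stable load balancing as the number of servers grows.

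The closest earlier work is that of Mohan, Gopalan and Kumar \cite{Mohan}. They obtain throughput optimality from the current empty or nonempty status of the queues, on conflict graphs that are paths or certain clusters of cliques, and they leave general networks open. We allow the scheduler some memory but give it weaker feedback: it learns only which service opportunities were wasted. For the networks of Section~\ref{model}, which have known service statistics and unknown i.i.d.\ arrivals, we prove three results.
\begin{enumerate}
\item Wasted slots, fair coins and $\log_2\log(1/\epsilon)+O(1)$ bits stabilize all rates with slack $\epsilon$, given a bound on the second moments of the arrivals. The mean backlog is polynomial in $1/\epsilon$, with a degree that depends on the network. This memory is exponentially smaller than the memory needed to store the bias of \cite{Ashour}.

\item The bound is tight on two-user fading channels with at least four ratios of success probabilities, for schedulers whose nonzero transition probabilities are bounded below. If the scheduler also observes all arrivals, it still needs $\frac13\log_2\log(1/\epsilon)-O(1)$ bits.

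\item With unbounded memory, a randomized policy can tune itself from its wasted slots. It is throughput optimal and has average backlog $O(1/\epsilon)$, the order achieved by MaxWeight.
\end{enumerate}

Some ingredients are borrowed. Trading memory for rare random transitions goes back to Hellman and Cover \cite{Hellman} and Morris \cite{Morris}. Proposition~\ref{table} is a linear form of cylindrical decomposition \cite{Collins}. Path shortening is a standard device for one-counter automata \cite{Chistikov}. Jiang and Walrand \cite{Jiang} tune an exponential family of schedules by stochastic approximation, using measured arrivals and services.

Section~\ref{model} gives the model. Section~\ref{upper} constructs the finite-state scheduler, and Section~\ref{lower} proves the converse. Section~\ref{delay} treats delay, and Section~\ref{conclusion} concludes.

\section{System Model}\label{model}
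\subsection{Queueing Model}
There are $n$ queues, initially empty, and a finite set $\mathcal A$ of actions. In slot $t\ge0$ a central scheduler chooses $a_t\in\mathcal A$, and
\begin{equation}\label{evolution}
Q_k^{t+1}=[Q_k^t-Y_k^t]^++X_k^t,\qquad X^t=A^t+I^t .
\end{equation}
The terms have the following meaning.
\begin{itemize}
\item $A^t$ is the vector of external arrivals. It is i.i.d.\ over slots, with unknown mean $\lambda$.
\item $Y^t\in\{0,1\}^n$ is the offered service.
\item $I^t$ is the bounded vector of packets relayed from other queues.
\end{itemize}
Given the past and $a_t$, the pair $(Y^t,I^t)$ is independent of $A^t$ and has a known law that depends only on $a_t$. We put $\mu(a)=\E[Y-I\mid a]$, and assume $\E[X_k^2+Y_k^2\mid a]\le\nu<\infty$ for all $k$ and $a$.

Thus an empty queue that is offered service sends a dummy packet, which a relay treats like any other packet. Dummy packets count in all our backlog bounds. Queue $k$ \emph{wastes} slot $t$ if
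\[
U_k^t:=Y_k^t\,\one[Q_k^t=0]
\]
equals one. On a single-hop collision link the empty queue can simply stay silent, since the scheduler can toss the erasure coin itself. Equation \eqref{evolution} now reads
\begin{equation}\label{increment}
Q^{t+1}-Q^t=\lambda-\mu(a_t)+U^t+\xi^t,
\end{equation}
where the $\xi^t$ are martingale differences with bounded conditional second moments.

The arrivals have \emph{slack} $\epsilon$ if some convex combination of the $\mu(a)$ is at least $\lambda_k+\epsilon$ in every coordinate $k$. Writing $\|\cdot\|$ for the $\ell_1$ norm, we then have
\begin{equation}\label{slack}
\max_a\ip{w}{\mu(a)-\lambda}\ge\epsilon\|w\|\qquad\text{for all }w\ge0.
\end{equation}
The system is \emph{stable} if
\[
\lim_{N\to\infty}\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\Prob[\|Q^\tau\|\le N]=1.
\]
A finite long-run average backlog, almost surely or in the mean, implies stability. By \eqref{increment}, stability requires nonnegative slack. A scheduler is \emph{throughput optimal} if it is stable whenever the slack is positive.

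The system of \cite{Ashour} fits this model, with strict PU priority, if time is counted in the PU's idle slots. There are then two queues and two actions. When the PU is stable, the batches arriving between idle slots are i.i.d.\ with finite second moments.

A second example is the \emph{fading channel}. An i.i.d.\ state $h$ takes finitely many values, each with positive probability. An action assigns each value of $h$ to at most one user. If the slot goes to user $k$, then $Y_k=1$ with probability $f_k(h)\in(0,1)$. There is no relaying.

\subsection{Scheduling Strategies}
We distinguish three kinds of feedback.
\begin{enumerate}
\item A \emph{waste-driven} scheduler observes only $U^t$, after slot $t$.
\item An \emph{arrival-blind} scheduler observes which queues are empty before it acts. Afterwards it observes $Y^t$, $I^t$ and the channel state.
\item A \emph{fully informed} scheduler observes $A^t$ as well.
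\end{enumerate}
Each kind is a special case of the next. A fully informed scheduler could reconstruct the queue lengths, so it is limited only by its memory.

An \emph{$(M,p)$-scheduler} has at most $M$ memory states, that is, $\log_2M$ bits. It draws its action, and then its next memory state, from time-invariant laws. These depend only on the current memory state and on what it has done and observed in the current slot. Every nonzero probability in these laws is at least $p$. There is no external clock.

Throughout, $c$ and $C$ denote positive constants that depend only on the network and on $\nu$. They may change from line to line.

\section{Stable Throughput with Finite Memory}\label{upper}
\begin{theorem}\label{achieve}
For every network and every $\nu$ there is a constant $C$ with the following property. Let $0<\epsilon\le1/2$, and let $b\ge2$ and $s\ge1$ be integers with $b^s\ge C\epsilon^{-2}$. Then there is a waste-driven $(Cs,b^{-C})$-scheduler such that
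\[
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\E\|Q^\tau\|\le b^{Cs}
\]
for all arrivals with slack $\epsilon$ that obey the bound $\nu$.
\end{theorem}

With $b=2$ and the least admissible $s$, the scheduler tosses a bounded number of fair coins per slot, has $O(\log(1/\epsilon))$ states, and has backlog $\epsilon^{-O(1)}$. With $s=1$, the number of states does not depend on $\epsilon$, but the coins are heavily biased.

The scheduler keeps one of a fixed number of levels for each queue and reads its action from a table. Each entry of the table must be a MaxWeight action for several weight vectors at once. For a grid $\Lambda=\prod_k\{0,\dots,L_k\}$ and $x\in\Lambda$, let
\[
B(x)=\{y\in\Lambda:\ y_k\in\{x_k,x_k+1\}\text{ for all }k\}.
\]

\begin{proposition}\label{table}
There are integers $L_k\ge1$ and maps $\Psi:\Lambda\to[0,1]^n$ and $\alpha:\Lambda\to\mathcal A$ such that:
\begin{enumerate}
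\item[(a)] $\Psi_k(x)$ depends only on $x_k,\dots,x_n$;
\item[(b)] $\Psi_k(x)=0$ if $x_k=0$, and $\Psi_k(x)=1$ if $x_k=L_k$;
\item[(c)] $\alpha(x)$ maximizes $\ip{\Psi(y)}{\mu(a)}$ over $a$, for every $y\in B(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We show that for any finite family $\mathcal F$ of affine functions on $\mathbb R^n$, some $\Psi$ satisfies (a), (b) and the following:
\begin{enumerate}
\item[(c$'$)] no $f\in\mathcal F$ takes both a positive and a negative value on any set $\Psi(B(x))$.
\end{enumerate}
Apply this to the functions $\ip{w}{\mu(a)-\mu(a')}$. Any two actions are then comparable throughout $\Psi(B(x))$, and a largest one gives (c).

We use induction on $n$, the case $n=0$ being trivial. Write $w=(w_1,w')$ and $x=(x_1,x')$. Each $f\in\mathcal F$ that involves $w_1$ is a multiple of $w_1-g(w')$ for an affine $g$. Let $\mathcal G$ consist of these $g$ and the constants $0$ and $1$, and put $L_1=|\mathcal G|-1$. Apply the induction hypothesis to the other members of $\mathcal F$ together with all differences of members of $\mathcal G$. This gives a map $\Psi'$, which supplies coordinates $2,\dots,n$ of $\Psi$. To define $\Psi_1(x)$, sort the values $g(\Psi'(x'))$, $g\in\mathcal G$, increasingly. Take the one in position $x_1$, counting from zero, and clip it to $[0,1]$. Properties (a) and (b) are immediate.

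Fix $x$. On $\Psi'(B(x'))$, the members of $\mathcal G$ admit a common ordering $g_0\le\dots\le g_{L_1}$. Clipping $g_j$ to $[0,1]$ amounts to clipping $j$ to the interval between the indices of the constants $0$ and $1$. Hence for $y\in B(x)$ we have $\Psi_1(y)=g_j(\Psi'(y'))$, where $j$ takes at most two consecutive values. Any index $i$ is at most both of these values or at least both. So $w_1-g_i(w')$ does not change sign on $\Psi(B(x))$, which proves (c$'$).
\end{proof}

Put $T=b^s$ and $R=\sum_kL_k$. There is one random clock for each pair $(k,j)$ with $0\le j<L_k$. Number the clocks $r=1,\dots,R$ in lexicographic order. The scheduler operates as follows.
\begin{enumerate}
\item Time is divided into blocks of $s$ slots. In each slot, clock $r$ tosses an independent coin with success probability $b^{-(r+3)}$. It \emph{rings} in the last slot of a block if all its tosses in that block succeeded, which has probability $T^{-(r+3)}$.
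\item The scheduler holds levels $x^t\in\Lambda$, initially zero, and uses the action $\alpha(x^t)$.
\item If queue $k$ wastes the slot, its level is reset to $0$. Otherwise, if its level is $j<L_k$ and clock $(k,j)$ rings, its level becomes $j+1$.
\end{enumerate}
This takes $s\,2^R|\Lambda|$ states, and all nonzero transition probabilities are at least $b^{-R(R+3)}$.

\begin{proof}[Proof of Theorem~\ref{achieve}]
Divide time into windows of $H=sT^{R+4}$ slots. Fix a window, label its slots $0,\dots,H-1$, and condition on the history before it. Put $\eta=(\log T)/T$.

Let $N_r$ be the number of rings of clock $r$ in the window. Let $G_r$ be the length of the longest run of slots in the window during which clock $r$ does not ring, except possibly in the last slot of the run. Then $\E N_r=H/(sT^{r+3})\ge1$. The probability that some $j$ consecutive blocks contain no ring is at most $H\exp(-jT^{-r-3})$. Since $\log H\le C\log T$, this gives $\E G_r\le CsT^{r+3}\log T$. Distinct clocks are independent, so
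\begin{equation}\label{clocks}
\E G_r\le C\eta H,\qquad \E[G_r(N_{r'}+1)]\le C\eta H\quad(r<r').
\end{equation}

We next assign \emph{hindsight levels} $y^t$, which are used only in the analysis. Let $t_1<\dots<t_J$ be the slots of the window wasted by queue $k$. Set
\[
y_k^t=x_k^{t_{i+1}}\qquad\text{for }t_i\le t<t_{i+1},
\]
and set $y_k^t=L_k$ in all other slots. So between two wasted slots, $y_k$ is the level that the queue will eventually reach.

Call $t_i$ \emph{special} for $k$ if $i\in\{1,J\}$, or $x_k^{t_i}>0$, or $x_k^{t_{i+1}}>0$. Leaving level $0$ requires a ring of clock $(k,0)$. Hence queue $k$ has at most $2N_{k,0}+2$ special slots, and the expected total number of special slots is at most $CH/T^4$. The level $y_k$ changes only at special slots of $k$. At its other wasted slots, $x_k=y_k=0$.

Put $w^t=\Psi(y^t)$. By (b), $w_k^{H-1}=1$, and $w_k^0=1$ unless $Q_k^0=0$. Summation by parts and \eqref{increment} give
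\begin{align}
\|Q^H\|-\|Q^0\|={}&\sum_{t}\ip{w^t}{\lambda-\mu(a_t)}+\sum_{t}\ip{w^t}{U^t}\notag\\
&+\sum_{t\ge1}\ip{w^t-w^{t-1}}{Q^t}+\sum_{t}\ip{w^t}{\xi^t},\label{parts}
\end{align}
where the sums run over the window. Suppose that $\|Q^0\|\ge nH$. Then some queue never empties in the window, so $\|w^t\|\ge1$ throughout. We bound the four sums in turn.

\begin{itemize}
\item If $y^t\in B(x^t)$, then (c) and \eqref{slack} bound the term of the first sum by $-\epsilon$. Otherwise the term is at most $C$. Apart from special slots, $y_k^t\notin\{x_k^t,x_k^t+1\}$ can occur in two ways.

First, $x_k^t<L_k$ may hold before $t_1$ or after $t_J$, or anywhere if $J=0$. There are at most $2\sum_jG_{k,j}$ such slots.

Second, $x_k^t=j\le y_k^t-2$ may hold between two consecutive wasted slots. Such an interval contains a ring of clock $(k,j+1)$ and at most $G_{k,j}$ slots at level $j$. There are thus at most $\sum_{j\le L_k-2}G_{k,j}N_{k,j+1}$ such slots.

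By \eqref{clocks}, the first sum has mean at most $-\epsilon H+C\eta H$.

\item By (b), $w_k^tU_k^t$ vanishes outside special slots. So the second sum has mean at most $CH/T^4$.

\item Suppose that $(w_k^t-w_k^{t-1})Q_k^t\ne0$. Then queue $k$ does not waste slot $t$, so $y_k^t=y_k^{t-1}$. By (b), this level is below $L_k$. By (a), slot $t$ is special for some $l>k$. The first fact places $t$ between two wasted slots of $k$ that are at most $\sum_jG_{k,j}$ apart. The queue is empty at the later one and loses at most one packet per slot, so $Q_k^t\le\sum_jG_{k,j}$. The third sum is therefore at most
\[
\sum_{k<l}(2N_{l,0}+2)\sum_jG_{k,j}.
\]
By \eqref{clocks}, its mean is at most $C\eta H$.

\item The weights depend on the future, so the fourth sum need not have mean zero. Cut the window into segments of $T^2$ slots. On a segment with no special slot, $w^t$ is constant, and the contribution is at most the norm of the sum of the $\xi^t$ over the segment. This norm has mean at most $CT$, which gives $CH/T$ over all segments. The other segments contain at most $CH/T^2$ slots in expectation. By the Cauchy--Schwarz inequality, they contribute at most $(CH/T^2)^{1/2}(CH)^{1/2}$. The fourth sum thus has mean at most $CH/T$.
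\end{itemize}

If $T\epsilon^2$ exceeds a sufficiently large constant, the error terms total at most $\epsilon H/2$. So the mean of \eqref{parts} is at most $-\epsilon H/2$ whenever $\|Q^0\|\ge nH$. Its second moment is always at most $CH^2$. Consequently, from every initial state,
\[
\E\big[\|Q^H\|^2-\|Q^0\|^2\big]\le-\epsilon H\|Q^0\|+CH^2 .
\]
Summing over windows bounds the average expected backlog at their starting points by $CH/\epsilon$. Within a window the expected backlog grows by at most $CH$. Finally, $CH/\epsilon$ is at most a constant power of $T=b^s$.
\end{proof}

\section{Minimum Memory Characterization}\label{lower}
Some networks need less memory than Theorem~\ref{achieve} provides. In the system of \cite{Ashour}, an SU that sees which queue is empty needs none. We now show that fading can make the full amount necessary, even with two users.

\begin{theorem}\label{converse}
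Consider a fading channel with $n\ge2$ users in which $f_1(h)/f_2(h)$ takes at least four values. Suppose that a fully informed $(M,p)$-scheduler is stable for all independent Bernoulli arrivals with slack $\epsilon>0$. Then
\[
\epsilon\ge(p/2)^{CM^3}.
\]
If the scheduler is arrival-blind, then $\epsilon\ge(p/2)^{CM}$. In particular, no finite-state scheduler is throughput optimal on this channel.
\end{theorem}

The proof compares two arrival vectors on opposite sides of a corner of the stability region. Stability for the first forces the scheduler to be able to enter a certain mode whenever queue 2 empties. For the second, it then enters that mode by mistake, and stays in it for a time proportional to the backlog.

\begin{proof}
Give users $3,\dots,n$ no traffic and ignore their coordinates. Let $r_1>r_2>r_3>r_4$ be consecutive values of $f_1/f_2$. Let $\sigma\in(0,1)^2$ be the service vector obtained by giving user 1 the channel states with ratio at least $r_2$, and user 2 the rest. Put $v^-=(1,r_2)$ and $v^+=(1,r_3)$.

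If the slot goes to user $k\in\{1,2\}$, define its two \emph{losses} by
\[
\ell^\pm=\max_{i=1,2}v_i^\pm f_i(h)-v_k^\pm f_k(h)\one[Q_k>0].
\]
If it goes to neither user, omit the second term. Each loss is either zero or at least $c$. The mean of the maximum is $\ip{v^\pm}{\sigma}$. Hence, given the current state,
\begin{equation}\label{loss}
\E\ip{v^\pm}{\Delta Q}=\ip{v^\pm}{\lambda-\sigma}+\E\ell^\pm,
\end{equation}
where $\Delta$ denotes the change over one slot.

Let $m$ denote the memory state. Call $(Q_1,Q_2,m)$ \emph{interior} if both queues are nonempty, and \emph{boundary} otherwise. At a boundary state $\E\ell^\pm\ge c$. This is due to the channel states with ratio $r_1$ if $Q_1=0$, and to those with ratio $r_4$ if $Q_2=0$.

The outcome of a slot consists of the action, $h$, $Y$, $A$ and the next memory state. For $\lambda$ near $\sigma$, the possible outcomes do not depend on $\lambda$, and each has probability at least $\theta:=cp^2\le1/2$. So the set of states \emph{reachable} from the initial state does not depend on $\lambda$ either. A slot with no service and any prescribed arrivals is always possible. We use such slots to \emph{fill} a queue.

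Put $K=C_1M\theta^{-M}$, where the constant $C_1$ is sufficiently large. We may assume $\epsilon\le K^{-10}$, since otherwise both conclusions hold. Two edges of the stability region leave $\sigma$, in the directions $(r_3,-1)$ and $(-r_2,1)$. Put $\lambda^0=\sigma-C\epsilon(1,1)$ and
\[
\lambda^+=\lambda^0+K^{-3}(r_3,-1),\qquad\lambda^-=\lambda^0+K^{-3}(-r_2,1).
\]
Let $\Gamma$ be the union of the segments from $\lambda^0$ to $\lambda^+$ and to $\lambda^-$. For a suitable $C$, every point of $\Gamma$ has slack $\epsilon$. Moreover,
\begin{equation}\label{near}
\ip{v^+}{\lambda^+-\sigma}\ge-C\epsilon,\qquad\ip{v^-}{\lambda^--\sigma}\ge-C\epsilon .
\end{equation}

At interior states the memory moves according to a Markov kernel $P$ on at most $M$ states. By a \emph{class} we mean a closed communicating class of $P$. We use two facts.
\begin{itemize}
\item Each state of a class has stationary probability at least $\theta^{M-1}/M$. So each of the two stationary mean losses of a class is either zero on all of $\Gamma$ or at least $1/K$ on all of $\Gamma$.

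\item Let $g$ be a function of the memory state with $|g|\le C$. Let $\hat g$ equal the stationary mean of $g$ on each class, and take any values in $[-1,1]$ on transient states. Then there is a function $u$ with
\begin{equation}\label{poisson}
g+Pu-u=\hat g,\qquad|u|\le K.
\end{equation}
Indeed, mark one state in each class, and let $u(m)$ be the expected sum of $g-\hat g$ before a marked state is reached from $m$. The expected hitting time is at most $M\theta^{-M}$. At a marked state, \eqref{poisson} is the cycle formula for the stationary mean.
\end{itemize}

\emph{Step 1: three types of classes.}
Consider a class that contains the memory of some reachable interior state. Let $d(\lambda)$ be the stationary mean of $\Delta Q$ in this class. It is continuous in $\lambda$. If both mean losses vanish, then \eqref{loss} gives $d=\lambda-\sigma$, and we say that the class has \emph{type 0}. Otherwise \eqref{loss} gives $\max(d_1,d_2)\ge K^{-2}$ on all of $\Gamma$.

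The two drifts cannot both be positive at a point of $\Gamma$. If they were, we could fill both queues while the memory stays in the class. By the law of large numbers, both queues would then tend to infinity with positive probability, contrary to stability.

So the closed sets $\{d_1\ge K^{-2}\}$ and $\{d_2\ge K^{-2}\}$ partition the connected set $\Gamma$, and one of them is all of $\Gamma$. Thus, for some $k\in\{1,2\}$,
\[
d_k\ge K^{-2}\quad\text{and}\quad d_{3-k}\le0\qquad\text{on all of }\Gamma.
\]
We say that the class has \emph{type $k$}.

In a class of type 2, the mean of $\ell^-$ is at least $1/K$. Otherwise it is zero, so user 2 receives every channel state with ratio below $r_2$. This would give $d_2\le\lambda_2-\sigma_2\le K^{-3}$.

\emph{Step 2: type 2 is accessible when queue 2 is empty.}
The \emph{saturated chain} is the process $(Q_2,m)$ obtained by treating queue 1 as always nonempty. Alongside it, we let $Q_1$ range over all integers. A \emph{target} is a state of this chain with $Q_2>0$ and memory in a class of type 2. We claim that if $(q_1,0,m)$ is reachable and $q_1>0$, then a target is accessible from $(0,m)$.

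Fill queue 1 repeatedly while queue 2 stays empty. Some memory state $m'$ occurs infinitely often. So $(0,m')$ is accessible from $(0,m)$, and $(q,0,m')$ is reachable for arbitrarily large $q$. In particular, every state accessible from $(0,m')$ occurs in a reachable state with $Q_1>0$.

Suppose that no target is accessible. Run the saturated chain from $(0,m')$ with rates $\lambda^+$. Whenever $Q_2>0$, the memory is transient or lies in a class of type 0 or 1. Such classes have $d_1\ge K^{-4}$ and $d_2\le0$. By \eqref{poisson}, there are functions $u_1,u_2$, bounded by $K$, such that whenever $Q_2>0$,
\[
\E\Delta(Q_1+u_1(m))\ge K^{-4},\qquad\E\Delta(Q_2+u_2(m))\le0 .
\]
The martingale part of $Q_2+u_2(m)$ has bounded increments, so it is $o(t)$ almost surely. Summing from the last time at which $Q_2=0$ shows that $Q_2^t=o(t)$.

Now consider
\[
\Phi=Q_1+u_1(m)+K^2\ip{v^+}{Q}.
\]
By \eqref{loss} and \eqref{near}, its drift is at least $K^{-4}-CK^2\epsilon$ when $Q_2>0$. It is at least $K^2(c-C\epsilon)-2K-1$ when $Q_2=0$. Both bounds are positive and the increments are bounded, so $\Phi$ grows linearly. Hence $Q_1^t\to\infty$ almost surely. For large $q$, the true system started at $(q,0,m')$ therefore follows the saturated chain forever with positive probability. This contradicts stability and proves the claim.

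\emph{Step 3: a target is accessible by a short path.}
Take a shortest path from $(0,m)$ to a target. It repeats no state.

If the scheduler is arrival-blind, we can change the arrivals so that $Q_2$ becomes $\min(Q_2,1)$ all along the path. Specifically, put $A_2=Y_2$ whenever the queue is nonempty both before and after the slot. The observations do not change. So the path has length at most $2M$.

In general, let $Q_2$ attain its maximum $x$ at time $\tau$. For $1\le j\le x$, let $s_j$ be the last time up to $\tau$ at which $Q_2=j$. Let $t_j$ be the first such time from $\tau$ on, if there is one. Label $j$ by the memory states at $s_j$ and $t_j$, with a blank when $t_j$ does not exist. Suppose that $j<j'$ have the same label. Delete the steps from $s_j$ to $s_{j'}$ and, unless the label has a blank, those from $t_{j'}$ to $t_j$. The part of the path around $\tau$ is lowered by $j'-j$ and stays positive. This gives a shorter path to a target, which is impossible. So $x\le M(M+1)$, and the length is at most $M(M^2+M+1)\le3M^3$.

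From now on let $W=4M$ in the arrival-blind case, and $W=5M^3$ in general.

\emph{Step 4: queue 2 empties while queue 1 is long.}
Use the rates $\lambda^-$. By stability, the time averages of the law of $(Q_1,Q_2,m)$ converge to a stationary law $\pi$ on reachable states. We work under $\pi$. The increments of $Q$ are bounded, so truncation gives $\E\Delta Q=0$. By \eqref{loss} and \eqref{near}, $\E\ell^-\le C\epsilon$. The boundary states thus have probability at most $C\epsilon$. Since $\E\Delta u(m)=0$, equation \eqref{poisson} yields
\begin{equation}\label{average}
\big|\E[(g-\hat g)(m);\ \text{interior}]\big|\le K^2\epsilon .
\end{equation}

Let $S_0$, $S_1$, $S_2$ be the sets of interior states whose memory lies in a class of type 0, 1, 2, respectively. Apply \eqref{average} to the one-slot mean of $\ell^-$, with $\hat g=1$ on transient states. This gives
\begin{equation}\label{rare}
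\pi(S_2)\le1-\pi(S_0)-\pi(S_1)\le K^4\epsilon .
\end{equation}
Next apply \eqref{average} to the one-slot mean of $\Delta Q_1$, set to zero outside the classes of type 1. Do the same for type 0. We obtain
\begin{align*}
\E[\Delta Q_1;S_1]&\ge K^{-2}\pi(S_1)-K^2\epsilon,\\
\E[\Delta Q_1;S_0]&\le-K^{-4}\pi(S_0)+K^2\epsilon .
\end{align*}
Since $\E\Delta Q_1=0$, the second line and \eqref{rare} imply that $\E[\Delta Q_1;S_1]\ge K^{-4}\pi(S_0)-2K^4\epsilon$. One of $\pi(S_0)$ and $\pi(S_1)$ is at least $1/3$. In either case $\E[\Delta Q_1;S_1]\ge K^{-5}$.

The chain can leave $S_1$ only by moving to the boundary. With primes denoting the next slot, it follows that for every $N$,
\begin{align*}
\Delta\big(\min(Q_1,N)\one[S_1]\big)\ge{}&\one[S_1]\,\Delta\min(Q_1,N)\\
&-Q_1'\one[Q_2'=0].
\end{align*}
The left side has mean zero. Letting $N\to\infty$ gives
\begin{equation}\label{long}
\E[Q_1;Q_2=0]\ge K^{-5}.
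\end{equation}

\emph{Step 5: these visits cause long stays in $S_2$.}
In a class of type 2, run the memory chain in stationarity and form the partial sums of $\Delta Q_2$. They rise by at most one per slot and grow at rate $d_2\ge K^{-2}$. Every positive level has a last visit, and these visits have density $d_2$. By the ergodic theorem, all partial sums are nonnegative with probability at least $d_2$. So the class contains a state $m^*$ from which this has probability at least $K^{-2}$.

Start from a reachable state $(q_1,0,m)$ with $q_1>W$. Follow the path of Step 3, fill queue 2 for $M$ slots, and move the memory to $m^*$ in at most $M$ further slots. This takes at most $W$ slots. Queue 1 cannot be empty before time $q_1$. Hence, with probability at least $\theta^WK^{-2}$, the chain lies in $S_2$ at all times $W,\dots,q_1-1$.

For $j\ge W$, let $E_j$ be the event that the two-sided stationary chain has $Q_2=0$ at time $-j$ and lies in $S_2$ at all times $W-j,\dots,0$. We have shown that
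\[
\Prob[E_j]\ge\theta^WK^{-2}\,\Prob[Q_1>j,\ Q_2=0].
\]
If $E_j$ and $E_{j'}$ both occur, then $|j-j'|<W$. So $\sum_j\Prob[E_j]\le W\pi(S_2)$. Summing over $j$ and using \eqref{rare} and \eqref{long}, we get
\[
\theta^WK^{-2}\big(K^{-5}-CW\epsilon\big)\le WK^4\epsilon .
\]
Thus $\epsilon\ge\theta^WK^{-12}/W\ge(p/2)^{CW}$, which proves both bounds. The last assertion follows because a finite-state scheduler facing Bernoulli arrivals uses only finitely many transition probabilities.
\end{proof}

Theorems~\ref{achieve} and~\ref{converse} together determine the memory requirement.

\begin{corollary}
Consider the channel of Theorem~\ref{converse}, and fix a sufficiently small $p>0$. Among waste-driven $(M,p)$-schedulers that are stable for all independent Bernoulli arrivals with slack $\epsilon$, the least number of bits is
\[
\log_2\log(1/\epsilon)+O(1)\qquad\text{as }\epsilon\to0.
\]
The same holds for arrival-blind schedulers. Fully informed schedulers need at least $\frac13\log_2\log(1/\epsilon)-O(1)$ bits.
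\end{corollary}

The hypothesis on the channel is mild. For example, let two links fade independently, with $f_1\in\{0.3,0.8\}$ and $f_2\in\{0.4,0.8\}$. The ratios are then $2$, $1$, $3/4$ and $3/8$.

\section{Average Delay Characterization}\label{delay}
We now remove the limit on memory and return to randomized policies of the kind studied in \cite{Ashour}. The following waste-driven scheduler uses neither $\epsilon$ nor $\nu$.
\begin{enumerate}
\item Start with $w_k^0=1$ for all $k$.
\item In slot $t$, choose action $a$ with probability proportional to $\exp\ip{w^t}{\mu(a)}$.
\item With $\kappa_t=(t+1)^{-3/4}$, set
\begin{equation}\label{update}
w_k^{t+1}=w_k^t+\kappa_t\big(2/w_k^t-U_k^t\big).
\end{equation}
\end{enumerate}
A weight can decrease only when it exceeds $2$, so all weights stay at least $1$.

\begin{theorem}\label{tuning}
In every network, and for all arrivals with slack $\epsilon>0$, the weights converge almost surely, and
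\[
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\|Q^\tau\|\le\frac{\nu\,(2n+\ln|\mathcal A|)}{4\epsilon}
\]
almost surely. In particular, the scheduler is throughput optimal.
\end{theorem}

\begin{proof}
For $w>0$, define
\[
F(w)=\ln\sum_ae^{\ip{w}{\mu(a)-\lambda}}-2\sum_k\ln w_k .
\]
Let $z(w)$ be the mean of $\mu(a)-\lambda$ under the action probabilities given by $w$, and put $g_k(w)=2/w_k$. Then $\nabla F=z-g$. Both $z$ and $g$ are bounded and Lipschitz on $[1,\infty)^n$.

The function $F$ is strictly convex, and by \eqref{slack} it is at least $\epsilon\|w\|-2\sum_k\ln w_k$. So it has a unique minimizer $w^*$, at which $z_k(w^*)=2/w_k^*$. The first term of $F$ equals $\ip{w}{z(w)}$ plus the entropy of the action probabilities. Therefore
\begin{equation}\label{size}
\epsilon\|w^*\|\le2n+\ln|\mathcal A|.
\end{equation}

The update \eqref{update} is not a gradient step for $F$, because a long queue wastes nothing whether it is growing or draining. We compensate by including the queues in the potential. Put $\delta_t=\kappa_t^{1/2}$ and $\psi_t(q)=\delta_t(1-e^{-\delta_tq})$. With $z$ and $g$ evaluated at $w^t$, let
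\begin{align*}
V_t={}&F(w^t)-F(w^*)+\kappa_t\sum_kg_kQ_k^t\\
&+\sum_k(z_k-2g_k)\psi_t(Q_k^t).
\end{align*}
The last sum is $O(\delta_t)$, and the remaining part is nonnegative.

Condition on the history before $a_t$ is drawn. Write $\bar u_k=\E U_k^t$ and $\beta_k=e^{-\delta_tQ_k^t}$. Then $\E\Delta Q_k=\bar u_k-z_k$. Also $\beta_k\bar u_k=\bar u_k$, because only an empty queue wastes a slot. The three parts of $V_t$ change as follows.
\begin{itemize}
\item By Taylor's formula, $F$ changes in mean by
\[
\kappa_t\sum_k(z_k-g_k)(g_k-\bar u_k)+O(\kappa_t^2).
\]
\item The step size decreases. So does $g_k$, unless $U_k^t=1$. In that case $g_k$ changes by $O(\kappa_t)$ and $Q_k^{t+1}=X_k^t$. Hence $\kappa_tg_kQ_k^t$ changes in mean by at most
\[
\kappa_tg_k(\bar u_k-z_k)+O(\kappa_t^2).
\]
\item On $[0,\infty)$ we have $0\le\psi_t\le\delta_t$, $|\psi_t''|\le\delta_t^3$ and $|\psi_{t+1}-\psi_t|\le2(\delta_t-\delta_{t+1})\le2\delta_t^3$. The factor $z_k-2g_k$ changes by $O(\kappa_t)$, and $\psi_t'(Q_k^t)=\kappa_t\beta_k$. Hence $(z_k-2g_k)\psi_t(Q_k^t)$ changes in mean by
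\[
\kappa_t(z_k-2g_k)(\bar u_k-\beta_kz_k)+O(\delta_t^3).
\]
\end{itemize}
When these are added, the terms in $\bar u_k$ cancel. We obtain
\begin{align}
\E\Delta V_t&\le-\kappa_tD_t+C\delta_t^3,\label{drift}\\
D_t&:=\sum_k\big[\beta_k(z_k-g_k)^2+(1-\beta_k)g_k^2\big].\notag
\end{align}

The errors $\delta_t^3=(t+1)^{-9/8}$ are summable, and $V_t$ is bounded below. By \eqref{drift} and the supermartingale convergence theorem, almost surely $V_t$ converges and $\sum_t\kappa_tD_t<\infty$. In particular, the sequence $w^t$ is bounded, so the $g_k$ stay away from zero.

Since $\sum_t\kappa_t=\infty$, we have $D_t\to0$ along a subsequence. Along it, $\beta_k\to1$ for all $k$, and therefore $\kappa_tQ^t\to0$ and $\nabla F(w^t)\to0$. So $w^t\to w^*$ and $V_t\to0$ along this subsequence. The limit of $V_t$ is thus zero. It follows that, along the whole sequence,
\begin{equation}\label{limit}
w^t\to w^*,\qquad Q^t=o(t^{3/4}).
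\end{equation}

Finally, fix $k$ and put $\Sigma_t=\sum_{\tau<t}Q_k^\tau$. Squaring \eqref{evolution} and summing gives
\[
2\sum_{\tau<t}z_k(w^\tau)Q_k^\tau\le\sum_{\tau<t}\big[(X_k^\tau)^2+(Y_k^\tau)^2\big]+2\Xi_t,
\]
where $\Xi_t=\sum_{\tau<t}Q_k^\tau\big(X_k^\tau-Y_k^\tau+z_k(w^\tau)\big)$ is a martingale.

The sum of squares is at most $\nu t+o(t)$. Here we apply the ordinary strong law to $(A_k^\tau)^2$, and the martingale strong law to the other terms, which have bounded variance. By \eqref{limit}, the predictable quadratic variation of $\Xi_t$ is $O(t^{3/4}\Sigma_t)=O((t+\Sigma_t)^{7/4})$. Since $7/4<2$, the strong law for square-integrable martingales gives $\Xi_t=o(t+\Sigma_t)$. As $z_k(w^\tau)\to2/w_k^*$, we conclude that
\[
\limsup_{t\to\infty}\Sigma_t/t\le\nu w_k^*/4 .
\]
Summing over $k$ and using \eqref{size} completes the proof.
\end{proof}

By Little's law, Theorems~\ref{achieve} and~\ref{tuning} also bound the average packet delay, after division by $\|\lambda\|$. The order $1/\epsilon$ cannot be improved in general: a single Bernoulli queue with success probability $\lambda+\epsilon$ already has mean length $\lambda(1-\lambda)/\epsilon$. In the system of \cite{Ashour}, rule \eqref{update} drives the bias of the SU's coin into the stability interval of \cite[Proposition~3]{Ashour} without knowing either arrival rate.

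\section{Conclusion}\label{conclusion}
In the networks considered here, with known service statistics and i.i.d.\ arrivals, wasted slots can replace both queue lengths and arrival rates. With fair coins, $\log_2\log(1/\epsilon)+O(1)$ bits stabilize all rates with slack $\epsilon$. A two-user fading channel with four ratios requires that much. With unbounded memory, the same feedback gives throughput optimality and the optimal order of delay.

The memory and delay guarantees come from different schedulers. The degree of the backlog bound in Theorem~\ref{achieve} depends on the network and can be very large. We have not determined whether one waste-driven scheduler can combine $O(\log\log(1/\epsilon))$ bits with backlog $O(1/\epsilon)$.

\end{document}
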